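# One quadratic program per iteration: limiting dynamics and global convergence of the sSQP method on subanalytic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the stabilized sequential quadratic programming (sSQP) method for problems with equality constraints and bounds, when each iteration solves one strictly convex quadratic program and takes the full step. The parameters follow explicit rules with vanishing step sizes, and the multipliers are projected onto a box. The constraints are subanalytic with Lipschitz Jacobian, and no constraint qualification is assumed. The objective gradients may be replaced by any input that is bounded in mean square. We prove that either all limit points are infeasible stationary points of the constraint violation, or the iterates become feasible and the method acts asymptotically as the orthogonal projection onto the tangent spaces of a fixed stratification of the feasible set. In the second case, suppose that the objective is sufficiently smooth, or Lipschitz and definable, and that the inputs are unbiased subgradient estimates with bounded fourth moments. Then, almost surely, the objective values converge and every limit point is critical on its stratum. Such a point is stationary on the feasible set itself unless it lies in a nowhere dense subset determined by the constraints, and it is a Karush-Kuhn-Tucker point if the cone-continuity property holds there. We also identify the finite-time limits of subanalytic penalty flows with bounded initial energy, without a Morse-Bott condition.

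**Keywords** Stabilized sequential quadratic programming · Degenerate constraints · Global convergence · Stochastic approximation · Stratification

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, let $h:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and consider the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\quad x\in\Omega, \tag{1}$$

where $\Omega=\{x\mid a\le x\le b\}$ with $a<b$ in $\mathbb R^n$. We write $\mathcal F$ for its feasible set. Inequality constraints can be included through bounded slack variables.

At an iterate $(x^k,\lambda^k)$, the stabilized sequential quadratic programming (sSQP) method solves

$$\begin{array}{ll}\underset{(x,\nu)}{\text{minimize}}&\langle g^k,x-x^k\rangle+\frac12\langle Q_k(x-x^k),x-x^k\rangle+\frac1{2\rho_k}\|\nu\|^2\\[2pt] \text{subject to}&h(x^k)+\nabla h(x^k)^\top(x-x^k)-\frac1{\rho_k}(\nu-\lambda^k)=0,\quad x\in\Omega,\end{array} \tag{2}$$

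where $\rho_k>0$, $Q_k$ is symmetric and, ordinarily, $g^k=\nabla f(x^k)$. The method is due to Wright [24]. Near a primal-dual pair satisfying the second-order sufficient condition, it converges superlinearly without constraint qualifications [17].

Fernández, Pilotta and Torres [16] globalized the method by solving each augmented Lagrangian subproblem with a loop of sSQP steps and an inexact restoration line search. Their work raises two questions.

- Can a single quadratic program per multiplier update be enough far from a solution [16, Sect. 1]?
- What does the method achieve when $\rho_k\to\infty$ and no constraint qualification holds [16, Remark 3]?

In the latter case their theorem says only that limit points are stationary for

$$\underset{x\in\Omega}{\text{minimize}}\ \tfrac12\|h(x)\|^2, \tag{3}$$

which is true of every feasible point.

Later globalizations of sSQP [18, 19], and augmented Lagrangian methods with growing multiplier boxes [8], use line searches or inner loops and exact gradients. They produce approximate Karush-Kuhn-Tucker (KKT) sequences, from which stationarity follows under a constraint qualification. The single-loop methods in [1, 7, 14, 25, 26], several of which accept stochastic gradients, assume a constraint qualification from the outset. The stochastic SQP method in [6] tolerates rank deficiency, and its guarantees concern KKT or infeasibility residuals. Without a constraint qualification, such residuals may vanish along sequences that converge to an arbitrary feasible point (Example 1). The projected stochastic subgradient method needs no constraint qualification [12], but it requires projections onto the nonconvex set $\mathcal F$.

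We show that, for subanalytic constraints, one solution of (2) per iteration can replace that projection. Our main result, Theorem 1, makes no reference to $f$. We use scalar matrices $Q_k$, prescribed parameters with vanishing step sizes, and any input $\{g^k\}$ that is bounded in mean square. Unless the iterates accumulate only at infeasible stationary points of (3), their interpolation follows, in the limit, the equation

$$\dot\gamma(s)=-\Pi_{T(\gamma(s))}\,\bar g(s). \tag{4}$$

Here $\bar g$ is a weak limit of the input, and $T(x)$ is the tangent space at $x$ to a stratification of $\mathcal F$ that depends only on $h$ and $\Omega$. The Jacobian may vanish on all of $\mathcal F$, Lagrange multipliers need not exist, and the parameters do not depend on the degree of degeneracy.

From (4) we derive almost sure convergence results for smooth or definable objectives with stochastic subgradients (Theorem 2 and Corollary 1). To our knowledge, these are the first results that identify the limiting dynamics and limit points of a stochastic SQP or penalty method with neither a constraint qualification nor projections onto $\mathcal F$.

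The proof combines an energy estimate for (2) with two geometric lemmas obtained by classical techniques. The first is a vector form of the Bochnak-Łojasiewicz inequality [9]. The second is a wing argument of the kind used for Thom stratifications [21]. A related static result, for critical points on perturbed algebraic hypersurfaces in general position, appears in [4]. The passage from limit curves to limit points follows [5, 12].

Section 2 contains the geometric and measure-theoretic tools. Section 3 states the algorithm and its one-step estimates, and Sect. 4 proves the main results. Section 5 treats finite time intervals and penalty flows. Examples are given in Sect. 6 and conclusions in Sect. 7.

We use the Euclidean inner product and norm, and the induced matrix norm. The matrix $\nabla h(x)$ is $n\times m$. We write $\Pi_C$ for the projection onto a closed convex set $C$, $\mathcal N_\Omega(x)$ for the normal cone to $\Omega$, and $\partial f$ for the Clarke subdifferential. Manifolds are embedded, and $\nabla_Sf$ is the gradient of the restriction of $f$ to a manifold $S$.

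## 2 Subanalytic constraints

By *subanalytic* we mean globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$.

**Assumption A1** The function $h$ is continuously differentiable, it is subanalytic on a box containing $\Omega$ in its interior, and $\nabla h$ is Lipschitz on $\Omega$ with constant $L$.

Every real-analytic $h$ satisfies A1, as does every semialgebraic $h$ with locally Lipschitz Jacobian. The Lipschitz condition is not used in this section.

We need the following standard facts [13].

- Sets defined by first-order formulas from subanalytic data are subanalytic, and a subanalytic family of nonempty sets has a subanalytic selection.
- A subanalytic set is a finite disjoint union of connected analytic subanalytic manifolds, on which a given subanalytic map can be made analytic.
- For nonempty subanalytic $A$ we have $\dim(\operatorname{cl}A\setminus A)<\dim A$, and each point of $\operatorname{cl}A\setminus A$ is the endpoint of a continuous subanalytic curve in $A$.

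We also use Puiseux's theorem with parameters [23]. If $V\subset\mathbb R^p$ is an open box, $p\ge0$, and $\varphi:V\times(0,1)\to\mathbb R^l$ is bounded and subanalytic, then there are $s_0\in V$ and an integer $N\geq1$ such that $(s,t)\mapsto\varphi(s,t^N)$, $t>0$, extends analytically to a neighborhood of $(s_0,0)$.

**Lemma 1** *Let A1 hold. For each $\eta>0$ there is $\delta(\eta)>0$ such that, for every $x\in\Omega$ with $\|h(x)\|\le\delta(\eta)$, some $u\in\mathbb R^n$ satisfies*

$$\|u\|\le\eta,\qquad \|\nabla h(x)^\top u-h(x)\|\le\eta\|h(x)\|,\qquad u\perp\mathcal N_\Omega(x). \tag{5}$$

*Proof* The set $A$ of points of $\Omega$ at which (5) has no solution is subanalytic. It does not meet $\mathcal F$, where $u=0$ is a solution. If the lemma fails, then $\operatorname{cl}A$ meets $\mathcal F$ by compactness. Hence there is a subanalytic curve $x(t)$ with $x(0)\in\mathcal F$ and $x(t)\in A$ for $t>0$.

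After replacing $t$ by $t^N$, both $x(t)$ and $h(x(t))$ are analytic at $0$. Thus $h(x(t))=t^lc+O(t^{l+1})$ with $c\ne0$ and $l\ge1$. Put $u(t)=t\dot x(t)/l$. Then $u(t)\to0$ and

$$\nabla h(x(t))^\top u(t)=t^lc+O(t^{l+1}).$$

Each coordinate of $x(t)$ either stays at one of its bounds or avoids both bounds for small $t>0$, so $u(t)\perp\mathcal N_\Omega(x(t))$. Therefore $u(t)$ solves (5) for small $t>0$, a contradiction. □

For $x\in\mathcal F$, let $\mathcal K_0(x)$ be the set of all limits of sequences $\nabla h(x^j)\nu^j+\mu^j$ with

$$\Omega\ni x^j\to x,\qquad \mu^j\in\mathcal N_\Omega(x^j),\qquad \|\nu^j\|\,\|h(x^j)\|\to0. \tag{6}$$

Let $\mathcal K(x)$ be its closed convex hull. The last requirement in (6) is a norm version of the complementarity condition of [3]. Note that $0\in\mathcal K_0(x)$ and that the graph of $\mathcal K_0$ is subanalytic.

**Lemma 2** *Let A1 hold. There is a finite partition $\mathcal S$ of $\mathcal F$ into connected analytic subanalytic manifolds such that $\mathcal K(x)\perp T_xS$ whenever $x\in S\in\mathcal S$.*

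*Proof* Let $M\subset\mathcal F$ be an analytic subanalytic manifold of dimension $p\ge1$, and let

$$A=\{x\in M\mid \mathcal K_0(x)\not\subset(T_xM)^\perp\}.$$

It suffices to prove that $\dim A<p$. Indeed, we can then keep the components of $M\setminus\operatorname{cl}A$ and treat $M\cap\operatorname{cl}A$ by induction on the dimension.

Suppose that $\dim A=p$. Then there are an analytic subanalytic parametrization $\psi:V\to A$ of an open piece of $M$ and an analytic subanalytic selection $v(s)\in\mathcal K_0(\psi(s))$ that is not normal to $M$. After shrinking the box $V$ and renumbering its coordinates, we have $\langle v(s),\partial_1\psi(s)\rangle\ne0$ on $V$. Select subanalytic maps $x(s,t)\in\Omega$, $\nu(s,t)$ and $\mu(s,t)\in\mathcal N_\Omega(x(s,t))$ on $V\times(0,1)$ such that

$$\|x-\psi(s)\|+\|\nabla h(x)\nu+\mu-v(s)\|+\|\nu\|\,\|h(x)\|<t.$$

After replacing $t$ by $t^N$, the maps $x$ and $h\circ x$ are analytic near some $(s_0,0)$, and $x(s,0)=\psi(s)$.

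Each of the functions $h_i\circ x$, $x_j-a_j$ and $b_j-x_j$ either vanishes identically near $(s_0,0)$ or has the form $t^l\tilde\varphi(s,t)$ with $\tilde\varphi$ analytic and $\tilde\varphi(\cdot,0)\not\equiv0$. Choose $s_1$ near $s_0$ at which none of these finitely many functions $\tilde\varphi(\cdot,0)$ vanishes. Put $u(t)=\partial_1x(s_1,t)$. Then $u(t)\to\partial_1\psi(s_1)$. Moreover, at $(s_1,t)$ with $t>0$ small,

$$\|\nabla h(x)^\top u\|=\|\partial_1(h\circ x)\|\le C\|h(x)\|,$$

and $u_j=0$ whenever $x_j$ is at a bound. Consequently

$$|\langle\nabla h(x)\nu+\mu,u\rangle|\le C\|\nu\|\,\|h(x)\|\to0.$$

This gives $\langle v(s_1),\partial_1\psi(s_1)\rangle=0$, a contradiction. □

We fix such a partition, call its elements *strata*, and write $T(x)$ for the tangent space at $x$ to the stratum containing $x$. Let $E$ be the set of points of $\mathcal F$ that are not interior, relative to $\mathcal F$, to their stratum.

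The set $E$ is closed and nowhere dense in $\mathcal F$. To see the latter, take an open ball meeting $\mathcal F$ and a stratum of largest dimension meeting the ball. Inside the ball, the closures of the other strata cover only a lower-dimensional part of this stratum. Near a point $x\in\mathcal F\setminus E$, the set $\mathcal F$ is itself an analytic manifold with tangent space $T(x)$.

The next two lemmas are standard, and we include their short proofs.

**Lemma 3** *Let $u_j\rightharpoonup u$ weakly in $L^2(0,\ell;\mathbb R^n)$. Suppose that, for almost every $s$, all limit points of $\{u_j(s)\}$ lie in a closed convex set $C(s)$. If the $u_j$ are uniformly bounded, or if $0\in C(s)$ for all $s$, then $u(s)\in C(s)$ almost everywhere.*

*Proof* In the bounded case, $\operatorname{dist}(u_j(s),C(s))\to0$ almost everywhere. By Mazur's lemma, convex combinations of the tails of $\{u_j\}$ converge to $u$ almost everywhere, and the claim follows.

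In the other case, replace $u_j(s)$ by $0$ wherever $\|u_j(s)\|>R$. Let $u^R$ be a weak limit point of the truncated functions. Then $u^R(s)\in C(s)$ almost everywhere by the first case, and $\|u-u^R\|_{L^1}\le\sup_j\|u_j\|_{L^2}^2/R$. Now let $R\to\infty$. □

**Lemma 4** *Let $\mathcal F$ be partitioned into finitely many $C^1$ manifolds, and let $\gamma$ be an absolutely continuous curve in $\mathcal F$. For almost every $s$, the vector $\dot\gamma(s)$ is tangent to the manifold $S$ containing $\gamma(s)$. If $f$ is $C^1$ on each manifold, then also $(f\circ\gamma)'(s)=\langle\nabla_Sf(\gamma(s)),\dot\gamma(s)\rangle$ almost everywhere.*

*Proof* Discard the null set where $\gamma$ or $f\circ\gamma$ is not differentiable, and the countably many isolated points of the sets $\gamma^{-1}(S)$. At any other $s$, compute the derivatives along a sequence $s_i\to s$ with $s_i\neq s$ and $\gamma(s_i)\in S$. □

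## 3 Description of the algorithm

**Algorithm 1** Let $\alpha\ge0$, and let $\{\tau_k\}$ and $\{\rho_k\}$ be positive sequences. Put $\Lambda_k=[-\alpha\sqrt{\rho_k\tau_k},\,\alpha\sqrt{\rho_k\tau_k}]^m$.

**Step 0:** *Initialization.* Take $x^0\in\Omega$, $\lambda^0\in\Lambda_0$ and $k=0$.

**Step 1:** *Input.* Obtain a vector $g^k\in\mathbb R^n$ and compute

$$q_k=\frac{1+\sqrt{\rho_k}\,\|h(x^k)\|}{\tau_k}. \tag{7}$$

**Step 2:** *Solve the subproblem.* Let $(x^{k+1},\nu^{k+1})$ be the solution of (2) with $Q_k=q_kI$.

**Step 3:** *Update the multiplier.* Put $\lambda^{k+1}=\Pi_{\Lambda_{k+1}}(\nu^{k+1})$, increase $k$ by one and return to Step 1.

**Remark 1** Subproblem (2) is feasible and strictly convex, so the algorithm is well defined. For $\tau_k=1$, the box $\Lambda_k$ has the size used in [16]. If $\alpha>0$, $\rho_k\tau_k\to\infty$ and $\{\nu^k\}$ is bounded, the projection is eventually inactive. Damping proportional to the residual, as in (7), is familiar from the Levenberg-Marquardt method [15].

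**Assumption A2** There is $c\geq0$ such that $\rho_k\le\rho_{k+1}\le(1+c\tau_k)\rho_k$ for all $k$, and

$$\sum_k\tau_k=\infty,\qquad\sum_k\tau_k^2<\infty,\qquad\inf_k\rho_k\tau_k>0,\qquad\rho_k\tau_k^2\to0.$$

For instance, A2 holds for $\tau_k=\tau_0(k+1)^{-p}$ and $\rho_k=\rho_0(k+1)^r$ with $\frac12<p\le1$ and $p\le r<2p$. It allows $\rho_k\tau_k\to\infty$, a regime in which explicit gradient steps on the penalty function are in general unstable.

**Assumption A3** There are $B_0\ge0$ and a sequence $\delta_k\to0$ such that

$$\sum_{j=k}^l\tau_j\|g^j\|^2\le B_0\sum_{j=k}^l\tau_j+\delta_k\qquad\text{for all } l\ge k.$$

This is what we mean by an input bounded in mean square. It holds for every bounded input.

Write $d^k=x^{k+1}-x^k$ and $J_k=\nabla h(x^k)^\top$. The optimality conditions of (2) give $\mu^{k+1}\in\mathcal N_\Omega(x^{k+1})$ such that

$$g^k+q_kd^k+J_k^\top\nu^{k+1}+\mu^{k+1}=0,\qquad \nu^{k+1}=\lambda^k+\rho_k\big(h(x^k)+J_kd^k\big). \tag{8}$$

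We shall use the quantities

$$\varepsilon_k=\tau_k\sqrt{\rho_k},\qquad y_k=\sqrt{\rho_k}\,\|h(x^k)\|,\qquad z_k=\sqrt{\rho_k}\,\|h(x^{k+1})\|,$$

$$\beta_k=\tau_k\|g^k\|^2+\frac{\|\lambda^k\|^2}{\rho_k},\qquad \Delta_k=q_k\|d^k\|^2+\frac{\rho_k}2\|J_kd^k\|^2,$$

$$w^k=\nabla h(x^{k+1})\nu^{k+1}+\mu^{k+1}.$$

By (7), $\sqrt{\rho_k}(1+y_k)=\varepsilon_kq_k$.

**Lemma 5** *Let A1 hold, and suppose that $\beta_k\le\frac12$ and $L\varepsilon_k\le\frac14$. Then*

$$z_k^2+\Delta_k\le y_k^2+2\beta_k,\qquad y_k^2\le3z_k^2+6\Delta_k, \tag{9}$$

$$\|\nu^{k+1}\|\le2\sqrt{\rho_k}(1+y_k),\qquad\|\nu^{k+1}-\rho_kh(x^{k+1})\|^2\le2\rho_k(\beta_k+\Delta_k), \tag{10}$$

$$\|g^k+q_kd^k+w^k\|\le2L\varepsilon_kq_k\|d^k\|. \tag{11}$$

*Proof* We omit the indices and write $h=h(x^k)$, $h^+=h(x^{k+1})$ and $D=q\|d\|^2$. Since $x^k\in\Omega$, we have $\langle\mu,d\rangle\ge0$. Taking the inner product of (8) with $2d$ gives

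$$2D+\rho\|h+Jd\|^2+\rho\|Jd\|^2\le y^2-2\langle g,d\rangle-2\langle\lambda,Jd\rangle.$$

By Young's inequality and $1/q\le\tau$,

$$2|\langle g,d\rangle|\le2\tau\|g\|^2+\frac D2,\qquad 2|\langle\lambda,Jd\rangle|\le\frac{2\|\lambda\|^2}\rho+\frac\rho2\|Jd\|^2.$$

Hence

$$\frac32D+\rho\|h+Jd\|^2+\frac\rho2\|Jd\|^2\le y^2+2\beta\le(1+y)^2. \tag{12}$$

In particular, $\sqrt D\le1+y$ and $\sqrt\rho\|h+Jd\|\le1+y$. The remainder $r=h^+-h-Jd$ therefore satisfies

$$\sqrt\rho\,\|r\|\le\frac L2\sqrt\rho\,\|d\|^2=\frac{L\varepsilon D}{2(1+y)}\le\frac D{8(1+y)}\le\frac{\sqrt D}8.$$

It follows that $z^2\le\rho\|h+Jd\|^2+D/4+D/64$. Together with (12), this proves the first inequality in (9). The second follows from $y\le z+\sqrt\rho\|Jd\|+\sqrt D/8$.

Since $\|\lambda\|\le\sqrt{\rho\beta}$, the identities $\nu=\lambda+\rho(h+Jd)$ and $\nu-\rho h^+=\lambda-\rho r$ give (10).

Finally, $g+qd+w=(\nabla h(x^{k+1})-\nabla h(x^k))\nu$ by (8), and $\|\nu\|\le2\varepsilon q$ by (10). This proves (11). □

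The next lemma is the central estimate. It shows that, near $\mathcal F$, the scaled infeasibility $y_k$ is damped at an arbitrarily large rate on the time scale $\sum\tau_k$, however degenerate the constraints are.

**Lemma 6** *Let A1 hold and let $M,c\ge0$. There is $\delta>0$ with the following property. If the hypotheses of Lemma 5 hold, $\tau_k\le\delta$, $\|h(x^{k+1})\|\le\delta$ and $\rho_{k+1}\le(1+c\tau_k)\rho_k$, then*

$$y_{k+1}^2+\tfrac12\Delta_k+M\tau_ky_k^2\le y_k^2+4\beta_k+\tau_k. \tag{13}$$

*Proof* Choose $\eta\in(0,\frac1{24}]$ and $\delta\in(0,\delta(\eta)]$ such that $c\delta\le\frac12$ and $(M+c)(120\delta+72\eta)\le\frac12$. Let $u$ be given by Lemma 1 at $x^{k+1}$. We omit indices as before and put $\omega^2=2(\beta+\Delta)$. By (5) and (10),

$$\eta\|w\|\ge\langle w,u\rangle\ge\langle\nu,h^+\rangle-\eta\|\nu\|\,\|h^+\|\ge z^2-\omega z-\eta(z^2+\omega z)\ge\frac{z^2}4-\frac{9\omega^2}4.$$

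Combining this with the second inequality in (9), we obtain

$$y^2\le60(\beta+\Delta)+12\eta\|w\|. \tag{14}$$

By (11), $\|w\|\le\|g\|+2q\|d\|$. Also,

$$\tau\|g\|\le\frac{\tau+\beta}2,\qquad 2\tau q\|d\|=2\sqrt{\tau(1+y)D}\le2\tau+\tau y^2+\Delta.$$

Thus $\tau\|w\|\le3(\tau+\beta+\Delta)+\tau y^2$. Multiplying (14) by $\tau$ and using $12\eta\le\frac12$ gives

$$\tau y^2\le(120\tau+72\eta)(\tau+\beta+\Delta).$$

Hence $(M+c)\tau y^2\le\frac12(\tau+\beta+\Delta)$. On the other hand, (9) gives

$$y_{k+1}^2\le(1+c\tau)z^2\le y^2+c\tau y^2+3\beta-\Delta.$$

These two inequalities imply (13). □

## 4 Convergence analysis

Put $s_k=\sum_{j<k}\tau_j$. Let $x(\cdot)$ be the piecewise linear function with $x(s_k)=x^k$, and let $g(s)=g^k$ for $s\in[s_k,s_{k+1})$. Other sequences are extended to step functions in the same way.

**Theorem 1** *Let A1–A3 hold. Then $\|h(x^k)\|$ converges, and exactly one of the following alternatives holds.*

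1. *The limit is positive, and every limit point of $\{x^k\}$ is a stationary point of (3).*
2. *We have $\sqrt{\rho_k}\,\|h(x^k)\|\to0$ and $d^k\to0$. Every sequence $t_j\to\infty$ has a subsequence along which, on each bounded interval, $x(t_j+\cdot)$ converges uniformly to an absolutely continuous curve $\gamma:[0,\infty)\to\mathcal F$ and $g(t_j+\cdot)$ converges weakly in $L^2$ to a function $\bar g$. For almost every $s$, these limits satisfy*

$$\dot\gamma(s)\in-\bar g(s)-\mathcal K(\gamma(s)),\qquad\dot\gamma(s)=-\Pi_{T(\gamma(s))}\,\bar g(s). \tag{15}$$

*Proof* Since $\lambda^k\in\Lambda_k$, Assumption A3 gives, with $B=B_0+m\alpha^2$,

$$\sum_{j=k}^l\beta_j\le B\sum_{j=k}^l\tau_j+\delta_k\qquad(l\ge k). \tag{16}$$

In particular $\beta_k\to0$. Since also $\varepsilon_k\to0$, Lemma 5 applies for all large $k$, and (9) yields

$$\|h(x^{k+1})\|^2+\frac{\Delta_k}{\rho_k}\le\|h(x^k)\|^2+\frac{2\beta_k}{\rho_k}. \tag{17}$$

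The weights $1/\rho_j$ are nonincreasing, so (16) and summation by parts give

$$\sum_j\frac{\beta_j}{\rho_j}\le B\sum_j\frac{\tau_j}{\rho_j}+\frac{\delta_0}{\rho_0}.$$

The right-hand side is finite by A2. Hence $\|h(x^k)\|$ converges to some $h_\infty$, and $\sum_k\Delta_k/\rho_k<\infty$.

*The case $h_\infty>0$.* Put $\theta_k=\rho_k/q_k$. Since $\rho_k\to\infty$, we have $\theta_k/\varepsilon_k\to1/h_\infty$. Therefore $\theta_k\to0$ and $\sum\theta_k=\infty$. Moreover,

$$\sum_k\frac{\|d^k\|^2}{\theta_k}\le\sum_k\frac{\Delta_k}{\rho_k}<\infty,$$

and so $d^k\to0$.

Consider the lower semicontinuous function $R(x)=\operatorname{dist}(-\nabla h(x)h(x),\mathcal N_\Omega(x))$ on $\Omega$. By (10), $\nu^{k+1}/\rho_k-h(x^{k+1})\to0$. Also $\|g^k\|^2/\rho_k^2\le\beta_k/(\tau_k\rho_k^2)\to0$. Dividing (11) by $\rho_k$, we get

$$R(x^{k+1})\le\frac{2\|d^k\|}{\theta_k}+o(1).$$

Suppose that a limit point $\bar x$ has $R(\bar x)>0$. Then there are $\kappa>0$ and a ball $U$ centered at $\bar x$ such that $\|d^k\|\ge\kappa\theta_k$ for all large $k$ with $x^{k+1}\in U$. For these $k$,

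$$\|d^k\|^2/\theta_k\ge\kappa\|d^k\|\ge\kappa^2\theta_k.$$

Thus the sequence cannot remain in $U$ forever, and the steps ending in $U$ have finite total length. But then it cannot return infinitely often to the concentric ball of half the radius. This contradiction proves item 1.

*The case $h_\infty=0$.* For each $M$, inequality (13) holds for all large $k$. Fix $\kappa>0$ and take $M=(4B+2)/\kappa$. If $k$ is large and $y_j^2\ge\kappa$ for $k\le j\le l$, then (13) and (16) give

$$y_{l+1}^2\le y_k^2-\sum_{j=k}^l\tau_j+4\delta_k.$$

Since $\sum\tau_j=\infty$, we have $y_j^2<\kappa$ infinitely often. If $y_{k-1}^2<\kappa$, then $y_k^2\le\kappa+4\beta_{k-1}+\tau_{k-1}$ by (13). The displayed inequality shows that the following values exceed this bound by at most $4\delta_k$ until they are again below $\kappa$. Hence $\limsup y_k^2\le\kappa$, and we conclude that $y_k\to0$.

By (9) and (10) it follows that

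$$z_k\to0,\qquad d^k\to0,\qquad\|\nu^{k+1}\|\,\|h(x^{k+1})\|\le2(1+y_k)z_k\to0. \tag{18}$$

Let $v^k=d^k/\tau_k$, so that $\dot x(s)=v(s)$ almost everywhere and $\tau_k\|v^k\|^2\le\Delta_k$. Summing (13), for large $k$ we obtain

$$\sum_{j=k}^l\tau_j\|v^j\|^2\le2y_k^2+(8B+2)\sum_{j=k}^l\tau_j+8\delta_k.$$

Since $q_kd^k=(1+y_k)v^k$, inequality (11) gives

$$\|g^k+v^k+w^k\|\le\big(y_k+2L\varepsilon_k(1+y_k)\big)\|v^k\|=o(1)\,\|v^k\|. \tag{19}$$

*Passage to the limit.* By A3 and the last two estimates, the shifts of $g$, $v$ and $w$ by $t_j$ are bounded in $L^2(0,\ell)$ for each $\ell$. In particular, the shifts of $x$ are equicontinuous. Along a diagonal subsequence, $x(t_j+\cdot)\to\gamma$ locally uniformly, and the shifts of $g$, $v$ and $w$ converge weakly to $\bar g$, $\dot\gamma$ and $\bar w$. The curve $\gamma$ lies in $\mathcal F$, and (19) gives $\bar g+\dot\gamma+\bar w=0$.

Fix $s$, and let $k$ be the index, depending on $j$, with $t_j+s\in[s_k,s_{k+1})$. Then $x^{k+1}\to\gamma(s)$. By (18), every limit point of $w(t_j+s)$ belongs to $\mathcal K_0(\gamma(s))$. Lemma 3 gives $\bar w(s)\in\mathcal K(\gamma(s))$ almost everywhere, which is the inclusion in (15).

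By Lemmas 2 and 4, $\bar w(s)\perp T(\gamma(s))$ and $\dot\gamma(s)\in T(\gamma(s))$ almost everywhere. Projecting $\bar g+\dot\gamma+\bar w=0$ onto $T(\gamma(s))$ gives the equation in (15). □

**Remark 2** With $\tau_k=1/(k+1)$ and $\rho_k=(k+1)^r$, $1\le r<2$, alternative 2 gives $\|h(x^k)\|=o(k^{-r/2})$, whatever the degeneracy of $h$.

Alternative 2 must hold if (3) has no infeasible stationary points. It also holds once the iterates are close enough to $\mathcal F$. Indeed, if $\nabla h(x)h(x)+\mu=0$ with $\mu\in\mathcal N_\Omega(x)$ and $\|h(x)\|\le\delta(\frac12)$, then taking the inner product with the vector $u$ of Lemma 1 gives $h(x)=0$. By (17), it is therefore enough that

$$\|h(x^k)\|^2+2\sum_{j\ge k}\beta_j/\rho_j\le\delta(\tfrac12)^2$$

at an index $k$ from which on Lemma 5 applies.

We now bring in the objective function.

**Assumption A4** Either (i) $f$ is of class $C^r$ with $r\ge\max\{n,2\}$, or (ii) $f$ is locally Lipschitz and definable in the o-minimal structure $\mathbb R_{\rm an,exp}$.

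Case (ii) covers locally Lipschitz functions built from polynomials, maxima, exponentials and logarithms.

**Assumption A5** We have $g^k=\zeta^k+\xi^k$, where $\zeta^k\in\partial f(x^k)$ and the series $\sum_k\tau_k\xi^k$ converges.

Under A1 and A4 there is a finite partition $\mathcal S_f$ of $\mathcal F$ into $C^2$ manifolds, each contained in a stratum, such that $f$ is $C^2$ on each $S\in\mathcal S_f$ and

$$\Pi_{T_xS}\,\zeta=\nabla_Sf(x)\qquad\text{for all }x\in S,\ \zeta\in\partial f(x). \tag{20}$$

In case (i), take $\mathcal S_f=\mathcal S$. In case (ii), the projection formula of [10] provides a finite definable $C^2$ partition of $\mathbb R^n$ with property (20). This property passes to submanifolds, so we take a common definable refinement with $\mathcal S$. In both cases $\mathcal K(x)\perp T_xS$ for $x\in S\in\mathcal S_f$.

Define

$$Z=\{x\in\mathcal F\mid0\in\partial f(x)+\mathcal K(x)\}.$$

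Recall that the *cone-continuity property* [2] holds at $\bar x\in\mathcal F$ if the map $x\mapsto\nabla h(x)\mathbb R^m+\mathcal N_\Omega(\bar x)$ is outer semicontinuous at $\bar x$. It is implied by the Mangasarian-Fromovitz condition and by the CPLD condition used in [16].

**Proposition 1** *Let A1 and A4 hold.*

(a) *Every local minimizer of (1) belongs to $Z$.*

(b) *Every $\bar x\in Z$ is critical on its stratum, that is, $0\in\partial f(\bar x)+T(\bar x)^\perp$. If $\bar x\notin E$, this is stationarity of $f$ on the manifold that coincides with $\mathcal F$ near $\bar x$.*

(c) *If the cone-continuity property holds at $\bar x\in Z$, then $\bar x$ is a KKT point: $0\in\partial f(\bar x)+\nabla h(\bar x)\mathbb R^m+\mathcal N_\Omega(\bar x)$.*

(d) *The set $f(Z)$ has measure zero.*

*Proof* (a) We use the penalty argument of [3]. Given a local minimizer $\bar x$, let $x^j$ minimize $f(x)+\|x-\bar x\|^2+\frac j2\|h(x)\|^2$ over the intersection of $\Omega$ with a small closed ball centered at $\bar x$. Comparison with $\bar x$ shows that $x^j\to\bar x$ and $j\|h(x^j)\|^2\to0$. Pass to the limit in the optimality conditions with $\nu^j=jh(x^j)$.

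(b) This follows from Lemma 2 and the definition of $E$.

(c) Near $\bar x$ we have $\mathcal N_\Omega(x)\subset\mathcal N_\Omega(\bar x)$. Hence $\mathcal K_0(\bar x)$ is contained in the polyhedral cone $\nabla h(\bar x)\mathbb R^m+\mathcal N_\Omega(\bar x)$, and so is $\mathcal K(\bar x)$.

(d) By (20), $\nabla_Sf=0$ on $Z\cap S$ for each $S\in\mathcal S_f$. Apply the Morse-Sard theorem in case (i). In case (ii), the critical set of $f|_S$ is a finite union of connected $C^1$ manifolds, and $f$ is constant on each of them. □

**Theorem 2** *Let A1–A5 hold, and suppose that alternative 2 of Theorem 1 occurs. Then $f(x^k)$ converges and every limit point of $\{x^k\}$ belongs to $Z$.*

*Proof* Consider limits $\gamma$ and $\bar g$ as in Theorem 1. The sequence $\{\zeta^k\}$ is bounded, so the shifts of $\xi$ are bounded in $L^2(0,\ell)$. By A5, their integrals over every subinterval tend to zero. They therefore converge weakly to zero, and the shifts of $\zeta$ converge weakly to $\bar g$.

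Since $\partial f$ has a closed graph and convex values, Lemma 3 gives $\bar g(s)\in\partial f(\gamma(s))$ almost everywhere. Now use (15), (20) and Lemma 4 for the partition $\mathcal S_f$. We obtain, almost everywhere,

$$\dot\gamma=-\nabla_Sf(\gamma),\qquad(f\circ\gamma)'=-\|\dot\gamma\|^2,$$

where $S\in\mathcal S_f$ contains $\gamma(s)$. Thus $f\circ\gamma$ is nonincreasing. If it is constant, then $\gamma$ is constant, and the inclusion in (15) gives $\gamma(0)\in Z$.

Suppose that $\phi(t)=f(x(t))$ does not converge. By Proposition 1(d) there are $c_1\notin f(Z)$ and $c_2$ with

$$\liminf\phi<c_1<c_2<\limsup\phi.$$

Choose $t_j<t_j'$ with $t_j\to\infty$, $\phi(t_j)=c_1$, $\phi(t_j')=c_2$ and $\phi\ge c_1$ on $[t_j,t_j']$. Pass to a subsequence with limit curve $\gamma$ and with $t_j'-t_j\to\ell\in[0,\infty]$.

If $\ell<\infty$, then $f(\gamma(\ell))=c_2>f(\gamma(0))$, which contradicts monotonicity. If $\ell=\infty$, then $f\circ\gamma\ge c_1=f(\gamma(0))$, so $f\circ\gamma$ is constant and $c_1\in f(Z)$. This is again a contradiction. Hence $\phi$ converges.

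Finally, if $x^{k_j}\to\bar x$, take $t_j=s_{k_j}$. Any resulting limit curve starts at $\bar x$, and $f$ is constant along it. Therefore $\bar x\in Z$. □

**Corollary 1** *Let A1, A2 and A4 hold. Let $g^k=\zeta^k+\xi^k$ with $\zeta^k\in\partial f(x^k)$. Suppose that, for some filtration $\{\mathcal G_k\}$, the vectors $x^k$, $\zeta^k$ and $\xi^{k-1}$ are $\mathcal G_k$-measurable and*

$$\mathbb E[\xi^k\mid\mathcal G_k]=0,\qquad\mathbb E[\|\xi^k\|^4\mid\mathcal G_k]\le\sigma^4.$$

*Then, almost surely, one of the following holds.*

1. *All limit points of $\{x^k\}$ are infeasible stationary points of (3).*
2. *We have $\|h(x^k)\|=o(\rho_k^{-1/2})$, the sequence $\{f(x^k)\}$ converges, and all limit points of $\{x^k\}$ belong to $Z$.*

*Proof* The partial sums of $\sum\tau_k\xi^k$ and of $\sum\tau_k\big(\|\xi^k\|^2-\mathbb E[\|\xi^k\|^2\mid\mathcal G_k]\big)$ are martingales bounded in $L^2$. Both series therefore converge almost surely. The first gives A5. The second gives A3, because $\{\zeta^k\}$ is bounded and $\mathbb E[\|\xi^k\|^2\mid\mathcal G_k]\le\sigma^2$. Apply Theorems 1 and 2. □

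**Corollary 2** *Let A1 and A4 hold. For almost every $v\in\mathbb R^n$, if $f$ is replaced by $f+\langle v,\cdot\rangle$, then the whole sequence $\{x^k\}$ converges whenever the hypotheses of Theorem 2 hold.*

*Proof* For $S\in\mathcal S_f$, consider the $C^1$ map $(x,w)\mapsto-\nabla_Sf(x)-w$ from the $n$-dimensional normal bundle of $S$ to $\mathbb R^n$. By Sard's theorem, almost every $v$ is a regular value of all these maps, and then its preimages are countable. By (20), they account for all points of the set $Z$ of the perturbed problem. Since $d^k\to0$, the set of limit points is connected. Being countable, it is a single point. □

## 5 Finite-time tracking results

The same estimates describe the method on a bounded time interval when its parameters are constant.

**Theorem 3** *Let A1 hold, and fix $\ell,G>0$ and $\alpha\geq0$. For each $j$, run Algorithm 1 with constant parameters $\tau^{(j)}$, $\rho^{(j)}$ and inputs of norm at most $G$. Denote the interpolations by $x_j(\cdot)$ and $g_j(\cdot)$. Suppose that*

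$$\rho^{(j)}\to\infty,\qquad\rho^{(j)}(\tau^{(j)})^2\to0,\qquad\rho^{(j)}\|h(x_j(0))\|^2\to0.$$

*Then, along a subsequence, $x_j\to\gamma$ uniformly on $[0,\ell]$ and $g_j\rightharpoonup\bar g$ in $L^2(0,\ell)$, where $\gamma$ is an absolutely continuous curve in $\mathcal F$ and (15) holds almost everywhere.*

*Proof* We omit the index $j$ and consider the steps with $s_k\le\ell$. With $B=G^2+m\alpha^2$ we have $\beta_k\le B\tau$, so Lemma 5 applies to all these steps when $j$ is large. Summing (9), we see that $y_{k+1}^2$ and $\sum_k\Delta_k$ are at most $y_0^2+2B(\ell+\tau)$. In particular, $h(x^{k+1})\to0$ uniformly in $k$.

For any $M>0$ and large $j$, Lemma 6 with $c=0$ gives

$$y_{k+1}^2\le y_k^2-M\tau y_k^2+(4B+1)\tau.$$

By induction,

$$y_k^2\le\max\{y_0^2,(4B+1)/M\}+(4B+1)\tau.$$

Hence $y_k\to0$ uniformly in $k$ as $j\to\infty$, and (18) and (19) hold uniformly. The passage to the limit in the proof of Theorem 1 now applies without change. □

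Suppose, for example, that $f$ is $C^2$, $g^k=\nabla f(x^k)$, and all runs start at the same point of $\mathcal F\setminus E$. If the Riemannian gradient trajectory of $f$ from that point stays in $\mathcal F\setminus E$ on $[0,\ell]$, then it is the only possible limit in Theorem 3. The whole sequence $\{x_j\}$ then converges to it.

There is a continuous-time counterpart. Limits of flows with a large restoring potential are well understood when the potential grows quadratically away from a smooth manifold of minimizers [11, 20]. Langevin diffusions near the zero set of an analytic potential are studied in [22]. For deterministic flows we obtain the following result, in which the zero set and the growth may be arbitrary.

**Theorem 4** *Let $W:\mathbb R^n\to[0,\infty)$ be continuously differentiable, and subanalytic on a box containing $\Omega$ in its interior. Define $\mathcal F$, $\mathcal K$ and $T$ as in Sect. 2 with $h=W$. Let $\rho_j\to\infty$, let $g_j\rightharpoonup\bar g$ in $L^2(0,\ell)$, and let $x_j:[0,\ell]\to\Omega$ be absolutely continuous with*

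$$\dot x_j\in-g_j-\rho_j\nabla W(x_j)-\mathcal N_\Omega(x_j)\ \text{ a.e.},\qquad\sup_j\rho_jW(x_j(0))<\infty.$$

*Then a subsequence of $\{x_j\}$ converges uniformly to an absolutely continuous curve $\gamma$ in $\mathcal F$ that satisfies (15) almost everywhere.*

*Proof* Put $w_j=-g_j-\dot x_j=\rho_j\nabla W(x_j)+\mu_j$, where $\mu_j\in\mathcal N_\Omega(x_j)$. For almost every $s$, the function $\langle\mu_j(s),x_j(\cdot)\rangle$ is differentiable and maximal at $s$, so $\langle\mu_j,\dot x_j\rangle=0$. Hence

$$\frac d{ds}\,\rho_jW(x_j)=-\|\dot x_j\|^2-\langle g_j,\dot x_j\rangle\le\frac12\|g_j\|^2-\frac12\|\dot x_j\|^2.$$

Thus $\rho_jW(x_j)$ is uniformly bounded, and $\dot x_j$ and $w_j$ are bounded in $L^2$.

For each $\eta\le\frac12$ and large $j$, Lemma 1 gives $\rho_jW(x_j)\le2\eta\|w_j\|$ almost everywhere. It follows that $\rho_jW(x_j)\to0$ in $L^2$. Pass to a subsequence along which this convergence holds almost everywhere, $x_j\to\gamma$ uniformly and $\dot x_j\rightharpoonup\dot\gamma$. Taking $\nu^j=\rho_j$ in (6), we see that the limit points of $w_j(s)$ lie in $\mathcal K_0(\gamma(s))$ for almost every $s$. Lemmas 2–4 give (15) as before. □

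## 6 Examples

**Example 1** (The role of stabilization) Let $\Omega=[-1,1]^2$ and

$$f(x)=x_1+(x_2-\tfrac12)^2,\qquad h(x)=(x_1^2,\ x_1^2x_2).$$

Then $\mathcal F=\{0\}\times[-1,1]$. The solution $(0,\frac12)$ has no Lagrange multiplier.

The Jacobian is invertible whenever $x_1\ne0$. Hence the KKT residual can be made to vanish along a sequence converging to any feasible point. At such an $x$, the unique solution of $h(x)+\nabla h(x)^\top d=0$ is $d=(-x_1/2,0)$. An unstabilized SQP method started with $x_1\neq0$ and using step lengths in $(0,1]$ therefore never changes $x_2$, whatever Hessian approximation it uses.

For Algorithm 1, note that (3) has no infeasible stationary points. The second component of $\nabla h(x)\nu$ is $x_1^2\nu_2$, which tends to zero under (6). It follows that $Z=\{(0,\frac12)\}$. Under the hypotheses of Corollary 1, the iterates converge to the solution almost surely from every starting point.

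**Example 2** (The set $E$ cannot be omitted) Let $\Omega=[-1,1]^2$, $f(x)=x_1+x_2$ and $h(x)=x_1x_2$. Use exact gradients and start on the diagonal. By symmetry, the iterates remain on the diagonal. Problem (3) has no infeasible stationary points, so under A2 they converge to the origin. This point is a stratum by itself, and $f$ has feasible descent directions there.

**Example 3** (The condition $\rho_k\tau_k^2\to0$ cannot be weakened to boundedness) Let $\Omega=[-3,3]$, $f=0$, $h(x)=x^3-2x+2$ and $\alpha=0$. Newton's map for $h$ has the cycle $0\mapsto1\mapsto0$, and its derivative vanishes at $0$. Hence there are arbitrarily small compact intervals around $0$ and $1$, each of which is mapped into the interior of the other. While the bounds are inactive, the step of Algorithm 1 is

$$d^k=-\frac{h(x^k)h'(x^k)}{h'(x^k)^2+(\rho_k\tau_k)^{-1}+|h(x^k)|/\varepsilon_k}.$$

Take $\tau_k=1/(k+1)$ and $\rho_k=C(k+1)^2$. All of A2 holds except $\rho_k\tau_k^2\to0$. For large $C$ the step is uniformly close to Newton's step on the two intervals, so the iterates started at $0$ alternate between them. Since $h(0)=2$ and $h(1)=1$, the sequence $|h(x^k)|$ does not converge.

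## 7 Conclusions

For subanalytic constraints with Lipschitz Jacobian, one sSQP subproblem per iteration is enough for global convergence. No line search, inner loop or constraint qualification is required. Unless the method accumulates only at infeasible stationary points, it acts in the limit as a projection onto the strata of the feasible set. This lets it work with stochastic subgradients of smooth or definable objectives, even when no Lagrange multipliers exist.

The results have limits. The constraints and their Jacobian are evaluated exactly, and subanalyticity is an assumption that [16] does not make. At points of $E$ where the cone-continuity property fails, membership in $Z$ can be weaker than stationarity on $\mathcal F$. The step sizes vanish, so we obtain a rate for feasibility but none for optimality. In particular, we do not claim the local superlinear convergence of the sSQP method with second derivatives.
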